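# Adaptive density estimation on a set of points under local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single non-interactive, locally differentially private release has to serve for estimating a density of unknown smoothness at any point of a prescribed set $T\subseteq[0,1)^d$. For every $T$, and for isotropic as well as anisotropic Hölder classes, we determine the necessary sample size up to a constant. The price of adaptation is a weighted Carleson packing constant of the dyadic rectangles that meet $T$. Under isotropic smoothness it is a single logarithm if and only if $T$ is porous. Thus the Cantor set is as cheap as one point, whereas the sequence $(1/k)_{k\ge2}$ is as expensive as an interval. The result rests on a sharp replacement for the composition lemma for kernel estimators, and on a private substitute for the double convolution in the Goldenshluger–Lepski method.

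## 1 Introduction

We want to estimate an unknown density $f$ on $\mathbb R^d$ at the points of a given non-empty set $T\subseteq[0,1)^d$. The observations
$$X_i\overset{\mathrm{iid}}{\sim}f,\qquad i\in\{1,\dots,n\},$$
are confidential, and each data holder publishes one $\alpha$-differentially private view of $X_i$. When the views are generated, $T$ is known, but the smoothness of $f$ and the point $t\in T$ that will be queried are not. For one point on the real line, Schluttenhofer and Johannes (2022) release a noisy kernel evaluation for every candidate bandwidth and divide the privacy budget among these evaluations. In such a scheme each further bandwidth or point takes accuracy away from the others. We ask how much of this loss is unavoidable, and how the answer depends on $T$.

Section 2 fixes the model and reviews earlier work. In Section 3 we show that the cost of releasing a family of kernel estimators together is, up to a constant, the Carleson norm of their windows. In Section 4 we deduce an oracle inequality and a matching lower bound. Together they show that, to perform as well as a statistician who knows the smoothness and has effective sample size $M$, it is necessary and sufficient that $n\alpha^2\gtrsim M\,\Gamma_M(T)$, where $\Gamma_M(T)$ is an explicit packing constant. Under isotropic smoothness, $\Gamma_M(T)$ is of order $\log M$ exactly for porous sets, and every order $(\log M)^{\kappa}$ with $1\le\kappa\le2$ occurs. Under anisotropic smoothness a $k$-dimensional face of the cube costs $(\log M)^{k+1}$. Standard tools are collected in the appendix.

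## 2 Review on local differential privacy, adaptation and Carleson packing

**Local differential privacy.** A Markov kernel $\mathbb Q$ from $\mathbb R^d$ to a standard Borel space is *$\alpha$-private* if $\mathbb Q(B\mid x)\le e^\alpha\mathbb Q(B\mid x')$ for all $B,x,x'$. A *mechanism* consists of a public random variable $U$, independent of the data, and $\alpha$-private kernels $\mathbb Q_1,\dots,\mathbb Q_n$, which may depend on $U$. Given $U$ and the data, the views $Z_i\sim\mathbb Q_i(\cdot\mid X_i)$ are independent. Estimators are functions of $(U,Z_1,\dots,Z_n)$. Our upper bounds use one common kernel and no $U$. We assume $\alpha\in(0,1]$ throughout, and we do not treat interactive mechanisms.

**Bandwidths and smoothness.** Fix an integer $\ell\ge1$. Unless stated otherwise, positive constants $c,C$ depend only on $d$ and $\ell$. The letters $R,R',S$ denote dyadic rectangles
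$$R=R_1\times\dots\times R_d\subseteq[0,1)^d,\qquad R_m=[i_m2^{-j_m},(i_m+1)2^{-j_m}).$$
A rectangle encodes a location and a vector of bandwidths. Its volume is $|R|$ and its *shape* is $j(R)=(j_1,\dots,j_d)$. It lies in at most $(k+1)^d$ dyadic rectangles of volume $2^k|R|$. For $A\subseteq\{1,\dots,d\}$ we write $x_A=(x_m)_{m\in A}$ and $R_A=\prod_{m\in A}R_m$.

Densities are bounded Borel functions. By a *polynomial* we mean one of degree less than $\ell$ in each variable. Put
$$\operatorname{bias}(R):=\max_{m}\ \sup_I\ \inf_p\ \sup_I|f-p|,$$
where $I$ runs through the segments in $[0,1)^d$ that are parallel to the $m$-th axis and have length at most $|R_m|$, and $p$ runs through the polynomials on $I$.

For $\beta\in(0,\ell]^d$, let $\mathcal P(\beta,L)$ be the class of densities with the following property for each $m$. On every line parallel to the $m$-th axis, the derivative of order $\lceil\beta_m\rceil-1$ exists and is Hölder continuous with exponent $\beta_m-\lceil\beta_m\rceil+1$ and constant $L$. On this class Taylor's formula gives
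$$\operatorname{bias}(R)\le L\max_m|R_m|^{\beta_m}.\tag{2.1}$$

**Carleson packing.** An *allocation* is a family $a=(a_R)$ of non-negative numbers, only finitely many of which are non-zero.

**Definition 2.1 (Carleson norm).** With the supremum taken over non-empty finite unions $\Omega$ of dyadic rectangles, set
$$\|a\|_{\mathrm C}:=\sup_\Omega\frac1{|\Omega|}\sum_{R\subseteq\Omega}a_R|R|.$$

If $a$ is supported on cubes, it suffices to let $\Omega$ be a dyadic cube, because maximal dyadic cubes are disjoint.

**Related literature.** For rectangles this is the norm of product BMO theory (Chang and Fefferman, 1980). Carleson (1974) showed that single rectangles $\Omega$ do not suffice in general. Bounds on the norm are equivalent to the existence of disjoint subsets of prescribed measure; see Lerner and Nazarov (2019) and Hänninen (2018). Our Lemma 3.3 is a variant in which the subsets are large and may overlap.

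**Adaptivity under privacy constraints.** Let $1/\bar\beta:=\sum_m1/\beta_m$. For known $\beta$, the private minimax rate at a point is $(n\alpha^2)^{-2\bar\beta/(2\bar\beta+2)}$ (cf. Rohde and Steinberger, 2020). For $M\ge1$ we therefore set
$$r_\beta^2:=M^{-2\bar\beta/(2\bar\beta+2)}.$$
Let $\beta_0>0$, and let $\mathcal B\subseteq[\beta_0,\ell]^d$ be any set with a coordinatewise greatest element $\beta^*$. We look for one mechanism and estimators $\tilde f(t)$ such that
$$\mathbb E_f|\tilde f(t)-f(t)|^2\le C_*r_\beta^2\qquad\text{for all }t\in T,\ \beta\in\mathcal B,\ f\in\mathcal P(\beta,L).\tag{2.2}$$
The smallest ratio $n\alpha^2/M$ that permits this is the *price of adaptation*.

The shape suited to $\beta$ is $j(\beta):=(\lceil\beta_m^{-1}\log_2(1/r_\beta)\rceil)_{m\le d}$. Rectangles of this shape satisfy
$$2^{-\ell}r_\beta\le|R_m|^{\beta_m}\le r_\beta,\qquad 2^{-d}\le\sqrt M\,r_\beta|R|\le1.\tag{2.3}$$

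**Definition 2.2 (Packing constant).** Let $\mathcal J$ be a finite set of shapes and $j^*\in\mathcal J$. Let $\mathcal R$ be the family of rectangles that meet $T$ and have their shape in $\mathcal J$. Put
$$\lambda_R:=\big(1+|j(R)-j^*|_1\big)\mathbf 1_{\{R\in\mathcal R\}},\qquad\Gamma:=\|\lambda\|_{\mathrm C}.$$
For $\mathcal J=\{j(\beta):\beta\in\mathcal B\}$ and $j^*=j(\beta^*)$ we write $\Gamma=\Gamma_M(T)$.

**Related literature.** Without privacy, pointwise adaptation costs one logarithm (Lepski, 1990; Brown and Low, 1996), and $T$ plays no role. Adaptive private estimators were proposed by Butucea, Dubois, Kroll and Saumard (2020), Kroll (2021), and Schluttenhofer and Johannes (2022). In the last paper the noise is calibrated to $\alpha/|\mathcal H|$, where $\mathcal H$ is the collection of bandwidths. Its oracle inequality therefore has the price $|\mathcal H|^2\log n$, which is $\log^3n$ for a dyadic collection. (The corollary stated there with one logarithm omits the factor $|\mathcal H|^2$.)

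The closest work is that of Cai, Chakraborty and Vuursteen (2025). In dimension one they prove that one logarithm is the exact price under local privacy at a single point fixed in advance. They also show that privacy creates a logarithmic price for the integrated risk. For Hölder classes, their pointwise rate corresponds to the case $d=1$, $T=\{t\}$ below. Corollary 4.4 identifies the sets to which that rate extends.

## 3 Privatised kernel density estimation on many rectangles

### 3.1 Upper bound

Think of $a_R$ as the share of the sample that we would like to devote to a kernel estimator with window $R$. The next theorem grants all these shares at once, after division by $\|a\|_{\mathrm C}$. It also provides auxiliary estimators indexed by pairs, which we need for bandwidth selection.

**Theorem 3.1 (Simultaneous release).** Let $a\ne0$ be an allocation. For a sufficiently large constant $C_0$ put
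$$\sigma_R^2:=\frac{C_0\|a\|_{\mathrm C}}{n\alpha^2a_R|R|^2}.$$
There are a mechanism and statistics $\hat f_{R,R'}(t)=\hat f_{R',R}(t)$, defined for $a_R,a_{R'}>0$ and $t\in R\cap R'$, with the following properties. Write $\hat f_R:=\hat f_{R,R}$, and denote the expectations by $f_{R,R'}$ and $f_R$. For every density $f$ and every $t$:

1. $|f_R(t)-f(t)|+|f_{R,R'}(t)-f_{R'}(t)|\le C\operatorname{bias}(R)$.
2. There are random variables $\zeta_R\ge0$ such that $|\hat f_{R,R'}(t)-f_{R,R'}(t)|\le\zeta_R+\zeta_{R'}$ and $\mathbb P(\zeta_R^2\ge x\sigma_R^2)\le Ce^{-x}$ for $x\ge1$.

In particular,
$$\mathbb E|\hat f_R(t)-f(t)|^2\le C\big(\operatorname{bias}^2(R)+\sigma_R^2\big).\tag{3.1}$$
For example, let $a_R=1$ on $J$ nested dyadic intervals. Then $\|a\|_{\mathrm C}<2$, whereas dividing the budget inflates the variance by $J^2$ and dividing the sample inflates it by $J$. The gain comes from kernels that vanish where many windows overlap.

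*Proof of Theorem 3.1.* For $R\subseteq S$ write $k=k(R,S):=\log_2(|S|/|R|)$, and take the functions $H^t_{R,S}$ from Lemma 3.2 below. Let $\mathcal N_R\subseteq R$ be the regular grid of $\ell^d$ nodes, with Lagrange polynomials $\pi_s$, $s\in\mathcal N_R$. For $t\in R$ we have $|\pi_s(t)|\le C$ and $H^t_{R,S}=\sum_s\pi_s(t)H^s_{R,S}$.

Consider the finite vector
$$w(x):=\Big(\sqrt{(k+1)a_R}\,|R|\,H^s_{R,S}(x)\Big)_{a_R>0,\ S\supseteq R,\ s\in\mathcal N_R}.$$
Parts (a) and (b) of Lemma 3.2 give $\|w(x)\|_2^2\le C\|a\|_{\mathrm C}$ for all $x$. We release $w(X_i)$ through the kernel of Proposition 5.4.

The function $H^t_{R,S}$ equals $\langle w,v\rangle$ for a vector $v$ with $\|v\|_2^2\le C/((k+1)a_R|R|^2)$. Proposition 5.4 thus gives an unbiased estimator $\hat H_{R,S}$ of $\int H^t_{R,S}f$. For $C_0$ large enough it satisfies
$$\mathbb P\big(|\hat H_{R,S}-\mathbb E\hat H_{R,S}|^2\ge x\sigma_R^2\big)\le2e^{-(k+1)x}.$$
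Set $\hat f_{R,R'}(t):=\hat H_{R,S}+\hat H_{R',S}$, where $S$ is the smallest dyadic rectangle containing $R$ and $R'$. The first claim is Lemma 3.2(c). The second holds with $\zeta_R:=\max_{S\supseteq R}|\hat H_{R,S}-\mathbb E\hat H_{R,S}|$, since $\sum_{k\ge0}2(k+1)^de^{-(k+1)x}\le Ce^{-x}$ for $x\ge1$. ∎

**Lemma 3.2 (Kernels with holes).** For $R\subseteq S$ with $a_R>0$ there are sets $E_{R,S}\subseteq S$ and functions $H^t_{R,S}$, $t\in R$, with the following properties.

(a) $|H^t_{R,S}|\le C|S|^{-1}\mathbf 1_{E_{R,S}}$, and $t\mapsto H^t_{R,S}(x)$ is a polynomial for each $x$.

(b) $\sum_{R\subseteq S}(k+1)4^{-k}a_R\mathbf 1_{E_{R,S}}\le C\|a\|_{\mathrm C}$, where the sum runs over all pairs and $k=k(R,S)$.

(c) Let $t\in R\cap R'$, let $S$ be the smallest dyadic rectangle containing both, and put $K_{R,R'}:=H^t_{R,S}+H^t_{R',S}$. Then
$$\Big|\int K_{R,R}f-f(t)\Big|+\Big|\int(K_{R,R'}-K_{R',R'})f\Big|\le C\operatorname{bias}(R).$$

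*Proof.* Let $\eta\in(0,1/4)$ be a small constant, depending only on $d$ and $\ell$.

*Step 1: the sets $E_{R,S}$.* Define allocations
$$a^{(k)}_S:=(k+1)4^{-k}\sum_{R\subseteq S,\ |R|=2^{-k}|S|}a_R,\qquad\bar a:=\sum_{k\ge0}a^{(k)}.$$
Counting the rectangles $S$ above a given $R$ yields $\|a^{(k)}\|_{\mathrm C}\le(k+1)^{d+1}2^{-k}\|a\|_{\mathrm C}$. Hence $\|\bar a\|_{\mathrm C}\le C\|a\|_{\mathrm C}$.

Apply Lemma 3.3 to $\bar a$ with parameter $\eta$ to get sets $F_S$. Apply it to $a^{(k)}$ with parameter $\eta2^{-k/4}$ to get sets $F_{S,k}$. For all $R\subseteq S$ put $E_{R,S}:=F_S\cup F_{S,k(R,S)}$. The sum in (b) is at most
$$\sum_S\bar a_S\mathbf 1_{F_S}+\sum_k\sum_Sa^{(k)}_S\mathbf 1_{F_{S,k}}\le C\eta^{-2}\Big(1+\sum_k(k+1)^{d+1}2^{-k/2}\Big)\|a\|_{\mathrm C},$$
which proves (b).

*Step 2: one kernel for each rectangle.* Let $E\subseteq S$, and let $A,B$ be complementary non-empty sets of coordinates. Define
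$$G_A(E):=\big\{x_A\in S_A:\ |\{x_B\in S_B:(x_A,x_B)\notin E\}|\le\sqrt\eta\,|S_B|\big\}.$$
If $|S\setminus E|\le\eta'|S|$, Markov's inequality gives $|S_A\setminus G_A(E)|\le\eta'\eta^{-1/2}|S_A|$.

For $R\subseteq S$ let $A(R,S):=\{m:R_m=S_m\}$. For every rectangle $R$, let $D_R$ be the set of $x\in F_R$ such that

- (D1) $x_B\in G_B(F_R)$ for every non-empty proper set $B$ of coordinates;
- (D2) $x_A\in G_A(E_{R,S})$ for every $S\supsetneq R$ with $A=A(R,S)\ne\emptyset$.

Since $R_A=S_A$ in (D2), for small $\eta$ we have
$$\frac{|R\setminus D_R|}{|R|}\le\eta+2^d\sqrt\eta+\sqrt\eta\sum_k(k+1)^d2^{-k/4}\le\frac12.$$
With the reproducing kernel of Lemma 5.2, put $K_R(x):=\mathbf 1_{D_R}(x)\kappa_{D_R}(x,t)$ for $t\in R$. Then $|K_R|\le C/|R|$, and $\int K_Rp=p(t)$ for every polynomial $p$.

*Step 3: kernels linking $R$ to $S$.* Let $\mathcal V_A$ be the space of bounded Borel functions on $[0,1)^d$ that are polynomials in $x_A$ when the other variables are fixed. Write $g\equiv_Ag'$ if $\int(g-g')p=0$ for all $p\in\mathcal V_A$. This relation persists when $A$ is enlarged.

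Let $t\in R\subseteq S$, $A=A(R,S)$, $B=A^c$ and $E=E_{R,S}$. We construct a function $K_{R\to S}$ such that
$$|K_{R\to S}|\le C|S|^{-1}\mathbf 1_E,\qquad K_{R\to S}\equiv_BK_R,\qquad K_{R\to S}\equiv_AK_S.\tag{3.2}$$
If $A$ or $B$ is empty, $K_{R\to S}:=K_S$ has these properties.

Otherwise let $G_A:=G_A(E)$, $G_B:=G_B(E)$ and $G:=G_A\times G_B$. The two factors fill at least half of $S_A$ and $S_B$, respectively. For bounded $g$ on $S$ define
$$\Pi_Ag(x):=\mathbf 1_{G_A}(x_A)\int_{S_A}\kappa_{G_A}(x_A,y_A)\,g(y_A,x_B)\,dy_A,$$
and define $\Pi_B$ likewise. The two operators commute. By Lemma 5.2 they have norm at most $C$ for the supremum norm, with $C$ independent of $\eta$, and they satisfy $\Pi_Ag\equiv_Ag$ and $\Pi_Bg\equiv_Bg$.

Both $K_R$ and $K_S$ reproduce polynomials at $t$, so $\Pi_A\Pi_BK_R=\Pi_A\Pi_BK_S$. Consequently
$$g_0:=\Pi_BK_R+\Pi_AK_S-\Pi_A\Pi_BK_S$$
satisfies $g_0\equiv_BK_R$ and $g_0\equiv_AK_S$. It is supported in $G$, by (D2) for $R$, by (D1) for $S$, and because $G_B(F_S)\subseteq G_B$. Moreover $|\Pi_BK_R|\le C|R_B|/(|S_B||R|)=C/|S|$, so $|g_0|\le C/|S|$.

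It remains to remove the part of $g_0$ outside $E$. On bounded functions supported in $G$ consider
$$\Phi g:=(\Pi_A+\Pi_B-\Pi_A\Pi_B)(g\mathbf 1_{S\setminus E}).$$
The function $\Phi g$ is again supported in $G$, and it is equivalent to $g\mathbf 1_{S\setminus E}$ under both $\equiv_A$ and $\equiv_B$. Every fibre of $G\setminus E$, in either group of variables, has relative measure at most $\sqrt\eta$. Hence $\|\Phi g\|_\infty\le C\sqrt\eta\|g\|_\infty\le\frac12\|g\|_\infty$ for small $\eta$.

Let $g:=\sum_{i\ge0}\Phi^ig_0$, so that $g=g_0+\Phi g$ and $\|g\|_\infty\le2\|g_0\|_\infty$. Then
$$K_{R\to S}:=g\mathbf 1_E=g_0+(\Phi g-g\mathbf 1_{S\setminus E})$$
satisfies (3.2).

*Step 4: conclusion.* Put $H^t_{R,S}:=K_{R\to S}-\frac12K_S$. The kernels $K_R$ and $K_S$ are polynomials in $t$, and the operators above are linear and do not depend on $t$. This proves (a).

For (c), note that $K_{R,R}=K_R$. The bound on the first term follows from Lemma 5.3 with $A=\{1,\dots,d\}$.

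Since $R$ and $R'$ intersect, their sides are nested. Thus $A:=A(R,S)$ contains the complement of $A(R',S)$, and (3.2) gives
$$K_{R,R'}=(K_{R\to S}-K_S)+K_{R'\to S}\equiv_AK_{R'}.$$
The difference $K_{R,R'}-K_{R'}$ therefore annihilates $\mathcal V_A$. It has $L^1$-norm at most $C$ and is supported in $S$, where $x_A\in R_A$. Lemma 5.3 bounds the second term. ∎

**Lemma 3.3 (Large subsets with small overlap).** For every allocation $a$ and every $\eta\in(0,1)$ there are sets $F_R\subseteq R$, each a finite union of dyadic cubes, such that
$$|R\setminus F_R|\le\eta|R|,\qquad\sum_Ra_R\mathbf 1_{F_R}\le C\eta^{-2}\|a\|_{\mathrm C}.$$

*Proof.* Take $F_R=R$ if $a_R=0$, and consider only the remaining rectangles. All functions in this proof are constant on the cells of a dyadic grid that refines these rectangles. Let $\mathcal W$ be the compact convex set of families $(w_R)$ with $0\le w_R\le\mathbf 1_R$ and $\int w_R\ge(1-\eta/2)|R|$.

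Let $\mu$ be a probability density on $[0,1)^d$. Let $y_R$ be the least $y\ge0$ with $|R\cap\{\mu>y\}|\le\eta|R|/2$. The functions $w_R:=\mathbf 1_{R\cap\{\mu\le y_R\}}$ form a member of $\mathcal W$. By Theorem 5.1, the union of the rectangles with $y_R>y$ has measure at most $C\eta^{-2}|\{\mu>y\}|$. Therefore
$$\int\sum_Ra_Rw_R\,\mu\le\sum_Ra_R|R|y_R=\int_0^\infty\sum_{R:\,y_R>y}a_R|R|\,dy\le C\eta^{-2}\|a\|_{\mathrm C}.$$
By von Neumann's minimax theorem, one member of $\mathcal W$ satisfies this bound for all $\mu$. For this member, $\sum_Ra_Rw_R\le C\eta^{-2}\|a\|_{\mathrm C}$ everywhere. Take $F_R:=\{w_R\ge1/2\}$. ∎

### 3.2 Lower bound

No mechanism can replace the Carleson norm in (3.1) by a quantity of smaller order.

**Theorem 3.4 (Lower bound).** For each $C_*\ge1$ there is $c>0$, depending only on $C_*$ and $d$, with the following property. Let $a$ be an allocation and $\gamma>0$. Suppose that one mechanism admits, for each $R$ with $a_R>0$, a point $t_R\in R$ and an estimator $\tilde f_R$ such that for all densities $f$
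$$\mathbb E_f|\tilde f_R-f(t_R)|^2\le C_*\operatorname{bias}^2(R)+s_R^2,\qquad\text{where }s_R^2:=\frac{\gamma}{n\alpha^2a_R|R|^2}\le c.$$
Then $\gamma\ge c\|a\|_{\mathrm C}$.

We first construct the hypotheses. Fix a smooth function $\psi$ supported in $[-2,2]$ with $|\psi|\le1$, $\psi=1$ on $[0,1]$ and $\int\psi=0$. Fix also a smooth, compactly supported density $\varphi$ that equals a positive constant on $[-3,3]^d$. For $b\ge1$ and $0<\varrho_R\le b^{-d}\varphi(0)$ let
$$f^0:=b^{-d}\varphi(\cdot/b),\qquad\psi_R(x):=\prod_{m=1}^d\psi\Big(\frac{x_m-\min R_m}{b|R_m|}\Big),\qquad f^R:=f^0+\varrho_R\psi_R.\tag{3.3}$$
Then $f^0$ and $f^R$ are densities, and $f^R-f^0=\varrho_R$ on $R$.

*Proof of Theorem 3.4.* Choose $b$ with $C_*\|\psi'\|_\infty^2/b^2\le1/64$. Take $\varrho_R:=8s_R$, which is admissible if $c$ is small. The bias of $f^0$ vanishes, and for $f^R$ we have $\operatorname{bias}(R)\le\varrho_R\|\psi'\|_\infty/b$. Under both densities the risk of $\tilde f_R$ is thus at most $\varrho_R^2/32$. Lemma 3.5 with $\varepsilon_R=1$ gives $n\alpha^2\|a\|_{\mathrm C}/(64\gamma)\le C_bn\alpha^2$. ∎

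The next lemma combines the two-point argument of Lepski (1990) and Brown and Low (1996) with a localised form of the orthogonality argument familiar from private lower bounds (Duchi, Jordan and Wainwright, 2018; Acharya, Canonne and Tyagi, 2020).

**Lemma 3.5 (Key argument).** For $R$ in a finite family let $t_R\in R$ and $\varepsilon_R\in(0,1]$. Suppose that estimators $\tilde f_R$ based on one mechanism satisfy
$$\mathbb E_{f^R}|\tilde f_R-f^R(t_R)|^2\le\frac{\varrho_R^2}{16},\qquad\mathbb E_{f^0}|\tilde f_R-f^0(t_R)|^2\le\frac{\varepsilon_R\varrho_R^2}{16}.$$
Then, with $C_b$ depending only on $b$ and $d$,
$$\Big\|\Big(\frac{\log(e/\varepsilon_R)}{\varrho_R^2|R|^2}\Big)_R\Big\|_{\mathrm C}\le C_b\,n\alpha^2.$$

*Proof.* Let $\mathbb P_R$ and $\mathbb P_0$ be the laws of $(U,Z_1,\dots,Z_n)$ under $f^R$ and $f^0$. By Markov's inequality, the event $\{\tilde f_R>f^0(t_R)+\varrho_R/2\}$ has probability at least $3/4$ under $\mathbb P_R$ and at most $\varepsilon_R/4$ under $\mathbb P_0$. Data processing yields
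$$\mathrm{KL}(\mathbb P_R,\mathbb P_0)\ge\tfrac34\log(4/\varepsilon_R)-\log2\ge\tfrac13\log(e/\varepsilon_R).\tag{3.4}$$

Fix $i$ and a value of $U$, and let $\nu_R,\nu_0$ be the corresponding laws of $Z_i$. By privacy, $\mathbb Q_i(\cdot\mid x)$ has a jointly measurable $\nu_0$-density $1+q_z(x)$ with $|q_z(x)|\le e^\alpha-1\le2\alpha$. Since $\int\psi_R=0$,
$$\mathrm{KL}(\nu_R,\nu_0)\le\chi^2(\nu_R,\nu_0)=\varrho_R^2\int\langle q_z,\psi_R\rangle^2\,\nu_0(dz).$$

Given $\Omega$, let $\tilde\Omega$ be the union of the supports of those $\psi_R$ with $R\subseteq\Omega$. Each support lies in a box that contains $R$ and has volume $(4b)^d|R|$. Theorem 5.1 therefore gives $|\tilde\Omega|\le C_b|\Omega|$. Applying Lemma 5.5 to $q_z\mathbf 1_{\tilde\Omega}$, we obtain
$$\sum_{R\subseteq\Omega}\frac{\mathrm{KL}(\nu_R,\nu_0)}{\varrho_R^2|R|}\le C_b\alpha^2|\Omega|.$$
Summing over $i$ and averaging over $U$ turns $\mathrm{KL}(\nu_R,\nu_0)$ into $\mathrm{KL}(\mathbb P_R,\mathbb P_0)$, because the mechanism is non-interactive. Now insert (3.4). ∎

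## 4 Adaptation on a set of points

### 4.1 Upper bound

Let $\mathcal J,j^*,\mathcal R,\lambda$ and $\Gamma$ be as in Definition 2.2, and use the mechanism of Theorem 3.1 with $a=\lambda$. Given $t\in T$, let $\mathcal R_t:=\{R\in\mathcal R:t\in R\}$. This family contains one rectangle of each shape in $\mathcal J$, and we call the one of shape $j^*$ by $R^*$. Define
$$v(R):=2\sqrt{\lambda_R}\,\sigma_R=\Big(\frac{4C_0\Gamma}{n\alpha^2|R|^2}\Big)^{1/2},$$
$$\hat A(R):=\max_{R'\in\mathcal R_t}\big\{|\hat f_{R,R'}(t)-\hat f_{R'}(t)|-v(R)-3v(R')\big\}_+,$$
and select
$$\hat R\in\operatorname*{arg\,min}_{R\in\mathcal R_t}\{\hat A(R)+4v(R)\}.$$
This is the rule of Goldenshluger and Lepski (2011), with $\hat f_{R,R'}$ in place of the double convolution. See also Kerkyacharian, Lepski and Picard (2001).

**Theorem 4.1 (Oracle inequality).** For every density $f$ and every $t\in T$,
$$\mathbb E|\hat f_{\hat R}(t)-f(t)|^2\le C\min_{R\in\mathcal R_t}\Big\{\operatorname{bias}^2(R)+\frac{\Gamma}{n\alpha^2|R|^2}\Big\}+\frac{C\,\Gamma}{n\alpha^2|R^*|^2}.$$

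Choosing $R$ of shape $j(\beta)$, and using (2.1), (2.3) and $r_{\beta^*}\le r_\beta$, gives the first half of our main result.

**Corollary 4.2.** If $n\alpha^2\ge M\,\Gamma_M(T)$, then the estimators $\hat f_{\hat R}(t)$ satisfy (2.2) with $C_*=C(1+L^2)$.

*Proof of Theorem 4.1.* We omit the argument $t$. Put $\zeta:=\max_{R\in\mathcal R_t}\{\zeta_R-v(R)\}_+$. For every $R\in\mathcal R_t$, Theorem 3.1 gives
$$\hat A(R)\le C\operatorname{bias}(R)+4\zeta,\qquad|\hat f_R-f|\le C\operatorname{bias}(R)+2v(R)+2\zeta.$$
By the symmetry of $\hat f_{R,R'}$ and the choice of $\hat R$,
$$\begin{aligned}|\hat f_{\hat R}-\hat f_R|&\le|\hat f_{R,\hat R}-\hat f_{\hat R}|+|\hat f_{\hat R,R}-\hat f_R|\\&\le\hat A(R)+4v(R)+\hat A(\hat R)+4v(\hat R)\le2\hat A(R)+8v(R).\end{aligned}$$
Hence $|\hat f_{\hat R}-f|\le C(\operatorname{bias}(R)+v(R)+\zeta)$. Finally, $\sigma_R^2\le4^{\lambda_R}\sigma_{R^*}^2$, so
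$$\mathbb E\zeta^2\le\sum_{R\in\mathcal R_t}\mathbb E\{\zeta_R^2-4\lambda_R\sigma_R^2\}_+\le C\sum_{R\in\mathcal R_t}\sigma_R^2e^{-4\lambda_R}\le C\sigma_{R^*}^2\sum_{j\in\mathbb Z^d}(4e^{-4})^{|j-j^*|_1}\le C\sigma_{R^*}^2.\qquad∎$$

### 4.2 Lower bound

**Theorem 4.3 (Lower bound).** For all $C_*,L>0$ there are $c,M_0>0$, depending only on $C_*,L,\beta_0,\ell$ and $d$, with the following property. If $M\ge M_0$ and some mechanism admits estimators satisfying (2.2), then
$$n\alpha^2\ge c\,M\,\Gamma_M(T).$$

Neither these constants nor the constant in Corollary 4.2 depend on $T$. The price of adaptation is therefore of order $\Gamma_M(T)$, even when $T$ varies with $M$.

*Proof of Theorem 4.3.* For each $R\in\mathcal R$ choose $t_R\in R\cap T$ and $\beta\in\mathcal B$ with $j(\beta)=j(R)$. We use the hypotheses (3.3) with
$$\varrho_R:=4\sqrt{C_*}\,r_\beta,\qquad\varepsilon_R:=(r_{\beta^*}/r_\beta)^2,$$
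and check three properties.

(i) *$f^0\in\mathcal P(\beta^*,L)$ and $f^R\in\mathcal P(\beta,L)$.* The Hölder constants of $f^0$ of all orders in $(0,\ell]$ are at most $Cb^{-d}$. By (2.3), the Hölder constant of order $\beta_m$ of $\varrho_R\psi_R$ in direction $m$ is at most
$$C\varrho_R(b|R_m|)^{-\beta_m}\le C\sqrt{C_*}\,b^{-\beta_0}.$$
Fix $b$ so that both bounds are at most $L/2$. Since $r_\beta\to0$ uniformly on $[\beta_0,\ell]^d$ as $M\to\infty$, we have $\varrho_R\le b^{-d}\varphi(0)$ for $M\ge M_0$.

(ii) *$\varrho_R^2|R|^2\le16C_*/M$.* This follows from (2.3).

(iii) *$\log(e/\varepsilon_R)\ge c\lambda_R$.* Put $u_m:=1/\beta_m$ and $u:=\sum_mu_m$, and define $u_m^*\le u_m$ and $u^*$ from $\beta^*$ in the same way. Then
$$j_m(\beta)=\Big\lceil\frac{\log_2M}{2}\cdot\frac{u_m}{1+u}\Big\rceil,\qquad\log_2\frac{r_\beta}{r_{\beta^*}}=\frac{\log_2M}{2}\,\Delta,\qquad\Delta:=\frac1{1+u^*}-\frac1{1+u}.\tag{4.1}$$
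Moreover,
$$\sum_m\Big|\frac{u_m}{1+u}-\frac{u_m^*}{1+u^*}\Big|\le\frac{u-u^*}{1+u}+u^*\Delta=(1+2u^*)\Delta.$$
Thus $\lambda_R\le1+d+(1+2d/\beta_0)\log_2(r_\beta/r_{\beta^*})$, which proves (iii).

By (i) and (2.2), Lemma 3.5 applies. Together with (ii) and (iii) it gives $cM\|\lambda\|_{\mathrm C}\le C_bn\alpha^2$. ∎

### 4.3 The price and the geometry of the set

Fix $0<\beta_0<\beta_1\le\ell$. In this subsection $M$ is large, and implied constants may also depend on $\beta_0$ and $\beta_1$. If $\Gamma_M(T)\asymp(\log M)^\kappa$, our results give the adaptive rate
$$\Big(\frac{n\alpha^2}{\log^\kappa(n\alpha^2)}\Big)^{-2\bar\beta/(2\bar\beta+2)},$$
and the logarithmic factor cannot be replaced by one of smaller order.

Consider first the *isotropic* scale $\mathcal B=\{(\beta,\dots,\beta):\beta_0\le\beta\le\beta_1\}$. The relevant rectangles are the cubes of *level* $j$, that is, of side $2^{-j}$, where
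$$J_-:=\Big\lceil\frac{\log_2M}{2\beta_1+2d}\Big\rceil\le j\le J_+:=\Big\lceil\frac{\log_2M}{2\beta_0+2d}\Big\rceil.$$
Here $J_+-J_-\asymp\log M$. Let $T^{(j)}$ be the union of the cubes of level $j$ that meet $T$. With the maximum taken over dyadic cubes $Q$, of level $j_Q$,
$$\Gamma_M(T)=\max_Q\sum_{j=J_-\vee j_Q}^{J_+}(1+j-J_-)\frac{|T^{(j)}\cap Q|}{|Q|}.\tag{4.2}$$
Hence $\log M\lesssim\Gamma_M(T)\lesssim\log^2M$, and $T=[0,1)^d$ attains the upper order.

Call a dyadic cube *$k$-full* if all its descendants of generation $k$ meet $T$. The set $T$ is *porous* if for some $k$ there is no $k$-full cube. This is the usual notion of porosity, and it is equivalent to having Assouad dimension less than $d$ (Luukkainen, 1998). Subsets of the middle-thirds Cantor set and of compact smooth hypersurfaces are examples.

**Corollary 4.4 (One logarithm).** For the isotropic scale, $\Gamma_M(T)=O(\log M)$ as $M\to\infty$ if and only if $T$ is porous.

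*Proof.* If there is no $k$-full cube, iteration gives
$$|T^{(j)}\cap Q|/|Q|\le(1-2^{-kd})^{\lfloor(j-j_Q)/k\rfloor},\qquad j\ge j_Q.\tag{4.3}$$
The right-hand side is summable in $j$, so (4.2) is $O(\log M)$.

Now suppose that $T$ is not porous, and fix $k$. For $k'\ge k$, a descendant of generation $k'-k$ of a $k'$-full cube is $k$-full. So there are $k$-full cubes $Q$ of arbitrarily large level. For such a cube choose $M$ with $J_+=j_Q+k$. If $j_Q$ is large, then $j_Q-J_-\ge c\log M$, and (4.2) gives $\Gamma_M(T)\ge ck\log M$. Here $c$ does not depend on $k$, and $k$ was arbitrary. ∎

**Corollary 4.5 (Finite sets and sequences).** Consider the isotropic scale.

1. The maximum of $\Gamma_M(T)$ over sets of at most $N$ points is of order $\log M\cdot\min\{\log(2N),\log M\}$.
2. Let $d=1$, $\theta\in(0,1]$ and $T=\{\exp(-(\log k)^{1/\theta}):k\ge2\}$. Then $\Gamma_M(T)\asymp(\log M)^{1+\theta}$, with constants depending on $\theta$. In particular, $\{1/k:k\ge2\}$ costs $\log^2M$.

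*Proof.* 1. For the upper bound, insert $|T^{(j)}\cap Q|/|Q|\le\min\{1,N2^{-d(j-j_Q)}\}$ into (4.2). For the lower bound, let $k:=\lfloor\min\{d^{-1}\log_2N,(J_+-J_-)/2\}\rfloor$, and use $2^{kd}$ points to make one cube of level $J_+-k$ a $k$-full cube.

2\. The value (4.2) depends only on $T^{(J_+)}$, which consists of at most $1+\exp(J_+^\theta)$ intervals. Part 1 gives the upper bound.

For the lower bound write $x_k:=\exp(-(\log k)^{1/\theta})$. For large $k$ we have $x_k-x_{k+1}\le k^{-1/2}x_{k+1}$. Let $i:=\lfloor(J_-+J_+)/2\rfloor$ and $Q:=[2^{-i},2^{1-i})$. If the gap $(x_{k+1},x_k)$ meets $Q$, then $x_{k+1}\le2|Q|$ and hence $\log k\ge ci^\theta$. Its length is then at most $2|Q|\exp(-ci^\theta/2)$. So $Q$ is $\lfloor c'i^\theta\rfloor$-full for some $c'>0$, and (4.2) gives the claim. ∎

Porosity is no longer sufficient when the smoothness may differ between directions. An axis-parallel segment in the plane costs one logarithm by Corollary 4.4, but two in the next result.

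**Corollary 4.6 (Anisotropic smoothness).** Let $\mathcal B=[\beta_0,\beta_1]^d$ and $T=T_1\times\dots\times T_d$. Suppose that $T_1=\dots=T_k=[0,1)$ for some $0\le k\le d$, and that the other factors are non-empty porous subsets of $[0,1)$. Then $\Gamma_M(T)\asymp(\log M)^{k+1}$, with constants depending on the porous factors.

*Proof.* Consider the dyadic intervals of level at most $\lceil\log_2M\rceil$ that meet $T_m$, and let $\Lambda_m$ be the Carleson norm of the indicator of this family. Then $\Lambda_m\lesssim\log M$ for $m\le k$, and $\Lambda_m\lesssim1$ for $m>k$ by (4.3).

Lemma 3.3 in dimension one provides subsets $F^m_I$ of these intervals $I$ with $|F_I^m|\ge|I|/2$ and overlap at most $C\Lambda_m$. Therefore
$$\sum_{R\in\mathcal R,\ R\subseteq\Omega}|R|\le2^d\int_\Omega\sum_{R\in\mathcal R}\prod_m\mathbf 1_{F^m_{R_m}}(x_m)\,dx\le C|\Omega|\prod_m\Lambda_m.$$
Since $\lambda_R\lesssim\log M$, the upper bound follows.

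The map $\beta\mapsto(u_m/(1+u))_m$ in (4.1) is a homeomorphism of $(0,\infty)^d$ onto the open simplex. The image of $\mathcal B$ thus contains a closed cube that avoids the image of $\beta^*$. Hence $\mathcal J$ contains a set $j^0+\{0,\dots,J\}^d$, with $J\asymp\log M$, on which $|j-j^*|_1\asymp\log M$.

Let $\Omega$ be a rectangle of shape $j^0$ that meets $T$. Refining its first $k$ sides gives $(J+1)^k$ different tilings of $\Omega$ by members of $\mathcal R$, all with $\lambda_R\asymp\log M$. This proves the lower bound. ∎

## 5 Appendix

**Theorem 5.1 (Strong maximal inequality; Jessen, Marcinkiewicz and Zygmund, 1935).** The maximal operator over axis-parallel boxes is bounded on $L^2(\mathbb R^d)$. In particular, if a measurable set $F$ fills at least a proportion $\eta$ of each box in a finite family, then the union of these boxes has measure at most $C\eta^{-2}|F|$.

**Lemma 5.2 (Remez-type bound).** Let $S$ be a rectangle in dimension at most $d$, and let $G\subseteq S$ be measurable with $|G|\ge|S|/2$. Let $(e_i)$ be an orthonormal basis of the polynomials in $L^2(G)$, and put $\kappa_G(x,y):=\sum_ie_i(x)e_i(y)$. Then $\int_G\kappa_G(x,y)p(x)\,dx=p(y)$ for every polynomial $p$ and every $y$. Moreover $|\kappa_G|\le C/|S|$ on $S\times S$.

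*Proof.* The identity is the expansion of $p$ in the basis. For the bound, rescale $S$ to the unit cube. We have $\kappa_G(y,y)=\sup_{p\neq0}p(y)^2/\int_Gp^2$, so by Cauchy–Schwarz it suffices to show that $\int_Gp^2\ge c$ whenever $\sup_S|p|=1$. If this failed, compactness would give a polynomial $p\ne0$ and sets $G_i$ of measure at least $1/2$ with $\int_{G_i}p^2\to0$. This is impossible, since $|S\cap\{|p|<\delta\}|<1/4$ for small $\delta>0$. ∎

**Lemma 5.3 (Approximation).** For every $R$ and $A$ there is $p\in\mathcal V_A$ such that $|f-p|\le C\operatorname{bias}(R)$ on $\{x\in[0,1)^d:x_A\in R_A\}$.

*Proof.* For $m\in A$ let $P_m$ be Lagrange interpolation in the variable $x_m$ at the nodes $\min R_m+i|R_m|/\ell$, $0\le i<\ell$. For the supremum norm on the set in question, $\|P_m\|\le C$. Since $P_m$ reproduces polynomials, $\|f-P_mf\|_\infty\le C\operatorname{bias}(R)$. Take $p:=(\prod_{m\in A}P_m)f$ and telescope. ∎

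The following is a Gaussian form of the hemisphere mechanism of Duchi, Jordan and Wainwright (2018). Answering linear queries through such a release is the factorisation approach studied by Edmonds, Nikolov and Ullman (2020).

**Proposition 5.4 (Release of a vector).** Let $w:\mathbb R^d\to\mathbb R^D$ be measurable with $\|w(x)\|_2\le W$ for all $x$. There is an $\alpha$-private kernel such that, for every $v\in\mathbb R^D$, the $n$ views yield an unbiased estimator $\hat\theta_v$ of $\theta_v:=\int\langle w,v\rangle f$ with
$$\mathbb P(|\hat\theta_v-\theta_v|\ge y)\le2\exp\Big(-\frac{c\,n\alpha^2y^2}{W^2\|v\|_2^2}\Big),\qquad y>0.$$

*Proof.* Append one coordinate to $w(x)/W$ to obtain a unit vector $\bar w(x)$, and append a zero to $v$. Let $\tau:=\tanh(\alpha/2)\ge\alpha/3$. Given $X=x$, let $Z$ have density $1+\tau\operatorname{sgn}\langle z,\bar w(x)\rangle$ with respect to the standard Gaussian law. This kernel is $\alpha$-private, and $\mathbb E(Z\mid X=x)=\tau\sqrt{2/\pi}\,\bar w(x)$. Hence
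$$\hat\theta_v:=\frac{W\sqrt{\pi/2}}{n\tau}\sum_{i=1}^n\langle Z_i,v\rangle$$
is unbiased. Let $Y:=\langle Z,v\rangle$, and let $\xi$ be an independent random sign. Then $\xi Y\sim N(0,\|v\|_2^2)$, so symmetrisation gives
$$\mathbb Ee^{s(Y-\mathbb EY)}\le\mathbb Ee^{2s\xi Y}=e^{2s^2\|v\|_2^2}.$$
Chernoff's bound completes the proof. ∎

**Lemma 5.5 (Bessel inequality).** The functions in (3.3) satisfy $\sum_R\langle g,\psi_R\rangle^2/|R|\le C_b\|g\|_2^2$ for all $g\in L^2(\mathbb R^d)$.

*Proof.* It suffices to bound the Gram matrix of $(\psi_R/\sqrt{|R|})_R$ as an operator on $\ell^2$. This matrix is the $d$-th tensor power of the one for $d=1$.

Let $I,I'$ be dyadic intervals with $|I|=2^{-k}|I'|$, $k\ge0$. Since $\psi$ is Lipschitz with integral zero, the corresponding entry is at most $C_b2^{-3k/2}$ in modulus. It vanishes unless the supports meet. For a given interval, this happens for at most $C_b2^k$ intervals that are $k$ levels finer and at most $C_b$ that are $k$ levels coarser. The absolute row sums are therefore bounded, and Schur's test applies. ∎
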